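# Why Does a Pruned Network Converge? A Short Proof from One Gram Matrix

Claude

*Autonomous unpublished manuscript*

## Abstract

The lottery ticket hypothesis asserts that a well-chosen sub-network can be trained at least as well as the dense network containing it. Zhang, Wang, Liu, Chen and Xiong [1] support it with a theorem on one-hidden-layer ReLU networks: gradient descent, with or without momentum, converges linearly to an oracle model from a number of samples governed by the unpruned weights. We give a short, self-contained proof. Near the oracle, the algorithm is a small perturbation of a linear recursion defined by one Gram matrix, and the only tools needed are Bernstein's inequality, Hoeffding's lemma and nets.

The printed theorem is not literally true. It needs centered noise, a corrected noise level, a constant factor in the accelerated bound, and a number of iterations that grows with the width. We prove it with these corrections and show that each is necessary. The step size and the rates are those of [1], while the initial radius, the sample complexity and the failure probability improve.

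## 1 Introduction

Pruning removes most of the weights of a neural network, often with no loss of accuracy. The *lottery ticket hypothesis* (LTH) of Frankle and Carbin [2] says that some sub-network, the "winning ticket," can even be trained in isolation to match the dense model. Malach et al. [3] prove that good sub-networks exist inside large random networks. The training of a given sub-network is analyzed in [1], where a pruned *learner* with $K$ neurons is fitted to data from an unknown *oracle*. The main theorem there gives the rate $1-\Theta(1/K)$ for gradient descent (GD) and $1-\Theta(1/\sqrt K)$ for accelerated gradient descent (AGD).

The proof in [1] adapts the approach of Zhong et al. [4]. It bounds the Hessian of the population risk near the oracle, develops concentration bounds to pass to the empirical risk, and deduces convergence from the curvature. We know of no later simplification. This paper works directly with the empirical gradient and never differentiates the population risk.

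**Contributions:**

1. **One estimate for convexity and convergence.** A single matrix bound, proved in two paragraphs, gives the local convexity theorem of [1] and reduces its convergence theorem to a linear recursion.

2. **One induction for GD and AGD.** A complex change of variable makes the momentum step a contraction, so both methods are handled together.

3. **A direct proof of the curvature bound.** We do not import the eigenvalue bound of [4]. Bessel's inequality gives one that is at least as strong.

4. **The correct noise level.** Our noise term is optimal for the algorithm, for every mask, up to a constant and the confidence factor.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines. $\hat{\mathbb E}$ is the average over a sample. The ReLU is $\phi(z)=\max\{z,0\}$, and $\phi'(z)=\mathbb 1\{z>0\}$.

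### 1.1 Related Work

**Recovering an oracle network.** Zhong et al. [4] prove local strong convexity for dense networks, and linear convergence for smooth activations. Zhang, Yu, Wang and Gu [5] treat GD on dense ReLU networks without resampling. They combine the eigenvalue bound of [4], the Hessian estimates of Safran and Shamir [6], and a uniform bound on the gradient. Their formula for the gradient in terms of gated second moments is a close relative of identity (4) below.

**Momentum.** Treating the heavy-ball method locally as a perturbed linear recursion goes back to Polyak [7]. Wang, Lin and Abernethy [8] give a non-asymptotic version. Our momentum parameter and the discriminant in Appendix B both appear there. Their bound on powers of the iteration matrix carries the square root of the condition number, which we avoid by rescaling each eigendirection. Minibatch momentum on quadratics is analyzed in [9]. Separating the response to the noise from the response to the initial error is standard for least squares; see [10].

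**Smallest eigenvalues.** Looking at inputs close to the boundary of one neuron is a known way to bound ReLU Gram matrices from below [11]. Local curvature for angularly separated oracle neurons is studied in [12]. Appendix C combines the boundary idea with two classical devices: splitting off an independent Gaussian component, and Hoeffding's projection onto functions of one coordinate.

## 2 Problem Formulation

The samples $(x_i,y_i)$ are independent, with $x_i\sim\mathcal N(0,I_d)$ and

$$
y_i=g(x_i;W^*)+\xi_i,\qquad g(x;W)=\frac1K\sum_{j=1}^K\phi(w_j^Tx).\tag{1}
$$

The noise is bounded in absolute value by a constant, written $|\xi|$ as in [1], and $\mathbb E[\xi_i\mid x_i]=0$. The empirical risk on a sample $\mathcal D$ is $\hat f_{\mathcal D}(W)=\frac12\hat{\mathbb E}\,(g(x;W)-y)^2$.

The learner has a mask $M\in\{0,1\}^{d\times K}$ with $r_j$ ones in column $j$, and $p=\sum_jr_j$ is the number of unpruned weights. The mask is assumed ***accurate***: it covers the support of $W^*P$ for some permutation matrix $P$. We relabel the neurons so that $P=I$. All weight matrices below satisfy $M\odot W=W$. We identify such matrices with vectors $v\in\mathbb R^p$ and still write $v_j\in\mathbb R^d$ for the columns. Hessians are taken in these $p$ coordinates.

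Define the ***features*** $\psi_W(x)\in\mathbb R^p$ and their average along a segment by

$$
v^T\psi_W(x)=\sum_j\phi'(w_j^Tx)\,v_j^Tx,\qquad \bar\psi_W=\int_0^1\psi_{W^*+s(W-W^*)}\,ds.\tag{2}
$$

The oracle enters our bounds through

$$
G=\mathbb E\,\psi_{W^*}\psi_{W^*}^T,\qquad \lambda=\lambda_{\min}(G),\qquad m=\min_j\|w_j^*\|.
$$

As in [4, 5], $W^*$ has singular values $\sigma_1\ge\dots\ge\sigma_K>0$, and $\kappa=\sigma_1/\sigma_K$. This assumption is implicit in [1], whose initialization radius is proportional to $\sigma_K$. Some assumption of this kind is needed: if $w_1^*=w_2^*$, replacing them by $(1\pm s)w_1^*$ with $|s|<1$ leaves the network unchanged. Our two theorems use only its consequence $\lambda>0$.

By the symmetry $x\mapsto-x$, the diagonal blocks of $G$ equal $I/2$. Together with Cauchy–Schwarz, this gives

$$
\lambda\le\tfrac12,\qquad G\preceq\tfrac K2I.\tag{3}
$$

The sample sizes in [1] are expressed through $\tilde r=\frac1{8K^4}\big(\sum_{j,k}(1+\delta_{j,k})\sqrt{r_j+r_k}\big)^2$, where $\delta_{j,k}\in\{0,1\}$ records whether two columns of $M$ overlap. The double sum is at least $K\sqrt p$, so $p\le8K^2\tilde r$.

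## 3 Algorithm and Theoretical Results

Section 3.1 gives the matrix estimate and Section 3.2 the convergence theorem. Section 3.3 outlines the proofs, which are given in full in the Appendix. Section 3.4 lists what is not covered.

### 3.1 Local Geometric Structure

Integrating $\phi'$ along a segment gives $g(x;W)-g(x;W^*)=\frac1K\bar\psi_W(x)^T(W-W^*)$. Therefore

$$
M\odot\nabla\hat f_{\mathcal D}(W)=\frac1{K^2}\,\hat{\mathbb E}\big[\psi_W\bar\psi_W^T\big](W-W^*)-\frac1K\,\hat{\mathbb E}[\xi\psi_W].\tag{4}
$$

Theorem 1 has two consequences.

1. **The gradient is almost linear.** Near $W^*$, the matrix in (4) differs from $G$ by a small fraction of $\lambda$.

2. **The Hessian is positive definite.** It equals $K^{-2}\hat{\mathbb E}\,\psi_W\psi_W^T$, to which the same estimate applies.

**Theorem 1 (Local Convexity).** *Let $\varepsilon_0,\varepsilon_1\in(0,1)$ and $q\ge2$. Fix $W$ and a sample size $n$ with*

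$$
\|W-W^*\|_F\le R:=\frac{\varepsilon_0\lambda m}{16\sqrt K},\qquad n\ge C\varepsilon_1^{-2}\lambda^{-2}K^2p\log q.\tag{5}
$$

*With probability at least $1-\frac12q^{-p}$ over the inputs,*

$$
\big\|\hat{\mathbb E}[\psi_W\chi^T]-G\big\|_2\le\frac{(\varepsilon_0+\varepsilon_1)\lambda}8\quad\text{for both }\chi=\psi_W\text{ and }\chi=\bar\psi_W,\tag{6}
$$

*and*

$$
\Big(1-\frac{\varepsilon_0+\varepsilon_1}8\Big)\frac{\lambda}{K^2}\,I\preceq\nabla^2\hat f_{\mathcal D}(W)\preceq\frac1K\,I.
$$

**Lemma 1 (Conditioning).** *For every accurate mask, $\lambda\ge c\kappa^{-3}$ and $m\ge\sigma_K$.*

**Remark 1.1 (Size of the constants):** The bound on $\lambda$ available from [4] is $c\kappa^{-2}\prod_j(\sigma_K/\sigma_j)$. This is at most $c\kappa^{-3}$ and can be exponentially small in $K$. The theorems of [1] suppress the conditioning of the oracle and treat the noise bound as a constant. In comparisons we likewise regard $\lambda$, $m$ and $|\xi|$ as constants.

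**Remark 1.2 (Comparison):** Theorem 1 of [1] assumes radius $\mathcal O(\varepsilon_0/K^2)$ and $\Omega(\varepsilon_1^{-2}K^4\tilde r\log q)$ samples. These conditions imply (5), since $p\le8K^2\tilde r$.

### 3.2 Convergence Analysis with Accelerated Gradient Descent

The algorithm is that of [1]. Its initial momentum is unspecified there, and we take it to be zero, as usual.

> **Algorithm 1 (AGD).**
>
> 1. **Input:** $N$ samples, a step size $\eta$, a momentum $\beta$, and a point $W^{(0)}=W^{(-1)}$ that is fixed or independent of the samples.
> 2. Form disjoint batches $\mathcal D_0,\dots,\mathcal D_{T-1}$ of size $n=\lfloor N/T\rfloor$.
> 3. For $0\le t<T$, set $W^{(t+1)}=W^{(t)}-\eta\,M\odot\nabla\hat f_{\mathcal D_t}(W^{(t)})+\beta\,(W^{(t)}-W^{(t-1)})$.
> 4. **Return** $W^{(T)}$.

Theorem 2 of [1] takes $\eta=K/14$ and assumes

$$
\|W^{(0)}-W^*\|_F=\mathcal O(\varepsilon_0/K^2),\qquad N=\Omega\big(\varepsilon_0^{-2}K^6\tilde r\log q\log(1/\varepsilon)\big).\tag{7}
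$$

It asserts that, with probability at least $1-K^2Tq^{-\min_jr_j}$,

$$
\|W^{(t)}-W^*\|_F\le\nu(\beta)^t\|W^{(0)}-W^*\|_F+\mathcal O\Big(\sum_j\sqrt{\frac{r_j\log q}N}\Big)|\xi|,\tag{8}
$$

where $\nu(0)=1-\Theta(\frac{1-\varepsilon_0}K)$ and $\nu(\beta^*)=1-\Theta(\frac{1-\varepsilon_0}{\sqrt K})$ for some $\beta^*$. It also asserts that at $t=T=\log(1/\varepsilon)$ the first term can be replaced by $\varepsilon\|W^*\|_F$. The corrected statement is the following.

**Theorem 2 (Convergence).** *Let $\varepsilon_0\in(0,\frac12)$, $q\ge2$, $\eta=K/14$ and $a=\lambda/(14K)$. Choose one of the two settings*

$$
\begin{aligned}
&\text{GD:}&&\beta=0,&&\gamma=a,&&c_\beta=1;\\
&\text{AGD:}&&\beta=\beta^*:=(1-\sqrt a/2)^2,&&\gamma=\sqrt a/2,&&c_\beta=\tfrac43,
\end{aligned}
$$

*and put $\nu(\beta)=1-(1-\varepsilon_0)\gamma$. Suppose that $\|W^{(0)}-W^*\|_F\le R/2$, with $R$ as in (5), and that*

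$$
n\ge C\varepsilon_0^{-2}\lambda^{-2}\Big(1+\frac{|\xi|^2}{(1-\beta)m^2}\Big)K^2p\log q.\tag{9}
$$

*Then with probability at least $1-Tq^{-p}$, for all $t\le T$,*

$$
\|W^{(t)}-W^*\|_F\le c_\beta\,\nu(\beta)^t\,\|W^{(0)}-W^*\|_F+8\sqrt{\frac{Kp\log q}{(1-\beta)n}}\;|\xi|.\tag{10}
$$

*If $T\ge\log(1/\varepsilon)/(1-\nu(\beta))$, the first term at $t=T$ is at most $\varepsilon\|W^*\|_F$.*

**Remark 2.1 (The hypotheses (7) suffice):** Let $\varepsilon\le\frac12$ and $T\le\lceil\log(1/\varepsilon)/(1-\nu(\beta))\rceil$. In both settings $T/(1-\beta)\le CK\lambda^{-1}\log(1/\varepsilon)$, because $1-\beta^*\ge\sqrt a/2$. So (9) holds once

$$
N\ge C\varepsilon_0^{-2}\lambda^{-3}\big(1+|\xi|^2/m^2\big)K^5\,\tilde r\log q\log(1/\varepsilon).
$$

This saves a factor $K$ over (7), even with the longer run. The radius grows from order $K^{-2}$ to order $K^{-1/2}$, the failure probability is smaller, and the rates are those claimed in [1].

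**Remark 2.2 (Corrections):** Theorem 2 departs from the printed statement in four ways. Section 4 shows that each is necessary.

- The noise is centered, whereas [1] allows any bounded noise.
- In the noise term, $(1-\beta)n$ replaces $N$, and $\sqrt{Kp}$ replaces $\sum_j\sqrt{r_j}$. The last two quantities coincide when all $r_j$ are equal.
- The AGD bound has a constant factor greater than one.
- The number of iterations includes the factor $1/(1-\nu(\beta))$.

### 3.3 The Sketch of Proofs and Technical Novelty

Put $e_t=W^{(t)}-W^*$ and $A=G/(14K)$, so that $aI\preceq A\preceq I/28$ by (3). By (4), Algorithm 1 reads

$$
e_{t+1}=(1+\beta)e_t-Ae_t-\beta e_{t-1}+b_t+\zeta_t.\tag{11}
$$

Here, with averages over $\mathcal D_t$ and features evaluated at $W^{(t)}$,

$$
b_t=\frac1{14K}\big(G-\hat{\mathbb E}\,\psi\bar\psi^T\big)e_t,\qquad\zeta_t=\frac1{14}\hat{\mathbb E}[\xi\psi].
$$

The features at $W$ and $W^*$ differ only on thin wedges of inputs. This proves Theorem 1 and makes $b_t$ small. Since $A$ does not depend on $t$, a single change of variable makes every step a contraction. Theorem 1 also bounds the variance of $\zeta_t$, so the noise requires only Hoeffding's lemma.

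The argument thus dispenses with the formula for the population Hessian, its continuity in $W$, separate concentration bounds for the Hessian and the gradient, and all accounting of overlaps between neurons. The mask enters the estimates only through the dimension $p$.

### 3.4 Limitations

As in [1], the network has one hidden layer, the inputs are Gaussian and the mask is accurate. Theorem 1 concerns a fixed $W$, which suffices because each step uses a fresh batch. The tensor initialization of [1] is a separate result that we neither use nor reprove. To combine it with Theorem 2, it should be run on separate samples.

## 4 Analytical Examples

These examples justify Remark 2.2 and are not used in the proofs. Each applies to any $\beta\in[0,1)$. We fix the network and $T$ and let $n\to\infty$, so every condition on the sample size is met.

**Noise that is not centered.** Take $W^{(0)}=W^*$ and $\xi_i\equiv|\xi|>0$. Then $e_1\to\frac{|\xi|}{14}\mathbb E\psi_{W^*}$. This limit is nonzero, since $\langle W^*,\mathbb E\psi_{W^*}\rangle=\sum_j\mathbb E\phi(w_j^{*T}x)>0$. The right side of (8) tends to zero.

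**The noise level.** Take any oracle and accurate mask, $W^{(0)}=W^*$, and $\xi_i=\pm|\xi|$ with independent fair signs. By induction on $t$, we have $e_t=O_P(n^{-1/2})$, and then $b_t=o_P(n^{-1/2})$ by Theorem 1. Given the past, $\sqrt n\,\zeta_t$ is asymptotically $\mathcal N(0,K|\xi|^2A/14)$ by the central limit theorem.

Hence $\sqrt n\,e_T$ has a centered Gaussian limit with independent coordinates in an eigenbasis of $A$. By (11), the coordinate with eigenvalue $h$ follows a second-order autoregression. As $T$ grows, its variance tends to the stationary value

$$
\frac{K|\xi|^2h}{14}\cdot\frac{1+\beta}{(1-\beta)\,h\,(2+2\beta-h)}>\frac{K|\xi|^2}{28(1-\beta)}.
$$

The median of $\chi_p^2$ exceeds $p/3$. So for large $T$ and then large $n$, with probability greater than $\frac12$,

$$
\|e_T\|\ge\frac1{10}\sqrt{\frac{Kp}{(1-\beta)n}}\;|\xi|.
$$

The noise term of (10) is therefore optimal up to a factor $C\sqrt{\log q}$. With $q=2K^2T$, (8) would instead give $\|e_T\|=\mathcal O(\sqrt{\log T/(nT)})$ with probability at least $\frac12$. This is false for large $T$.

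**The constant factor and the number of iterations.** Take $d=K\ge2$, $W^*=M=I$ and no noise. Near $W^*$, both feature vectors equal $(\phi(x_1),\dots,\phi(x_K))$, where $x_j$ now denotes a coordinate of $x$. Thus $G=\lambda I+\frac1{2\pi}\mathbf 1\mathbf 1^T$ with $\lambda=\frac12-\frac1{2\pi}$. Choose $e_0\perp\mathbf 1$ with norm of order $K^{-2}$. Then $e_t\to\alpha_te_0$, where

$$
\alpha_{-1}=\alpha_0=1,\qquad\alpha_{t+1}-\alpha_t=\beta(\alpha_t-\alpha_{t-1})-a\alpha_t.
$$

As long as $at^2\le1$, induction gives $0\le\alpha_{t-1}-\alpha_t\le at$ and $\alpha_t\ge1-at^2$.

For large $K$, the value $\alpha_1=1-a$ exceeds $1-\Theta(1/\sqrt K)$, so the accelerated form of (8) fails at $t=1$. Also, with $\varepsilon=K^{-3}$ and $T=\lceil\log(1/\varepsilon)\rceil$, we get $\alpha_T\ge\frac12$. The error is then still of order $K^{-2}$, whereas $\varepsilon\|W^*\|_F=K^{-5/2}$.

## 5 Conclusions

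Local training of a pruned one-hidden-layer ReLU network is governed by the Gram matrix of its features at the oracle. The spectrum of this matrix sets the rates of GD and AGD. Its dimension, the number of unpruned weights, sets the sample size and the noise level. This gives a short proof of the benefit of pruning identified in [1].

## Appendix

We use three textbook facts.

- **Bernstein's inequality** [13, §§2.7–2.8]. If $X,Y$ have sub-Gaussian norm at most $b$, then for $n$ independent copies of $(X,Y)$ and $0<s\le b^2$, we have $\mathbb P(|\hat{\mathbb E}XY-\mathbb EXY|>s)\le2e^{-cns^2/b^4}$.
- **Nets** [13, §§4.2, 4.4]. The unit sphere of $\mathbb R^k$ has a $\delta$-net of size at most $(1+2/\delta)^k$. Over a $\frac12$-net, $\|z\|\le2\max_vv^Tz$. Over a $\frac14$-net, $\|Q\|_2\le2\max_{u,v}u^TQv$.
- **Hoeffding's lemma** [14]. If $\mathbb EX=0$ and $|X|\le b$, then $\mathbb Ee^{X}\le e^{b^2/2}$.

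### A Proof of Theorem 1

**The mean.** Let $\delta_j=\|w_j-w_j^*\|/m<1$, and let $\Omega_j$ be the event $\phi'(w_j^Tx)\ne\phi'(w_j^{*T}x)$. The angle $\theta_j$ between $w_j$ and $w_j^*$ is acute and $\sin\theta_j\le\delta_j$. So $\mathbb P(\Omega_j)=\theta_j/\pi\le\delta_j/2$. If $\theta_j>0$, the event depends only on the direction of the projection of $x$ onto the plane of $w_j$ and $w_j^*$. It is independent of the length of that projection, whose mean square is $2$, and of the orthogonal component of $x$. Hence

$$
\mathbb E[\mathbb 1_{\Omega_j}xx^T]\preceq2\,\mathbb P(\Omega_j)\,I\preceq\delta_jI.
$$

In each of $\psi_W$, $\bar\psi_W$ and $\psi_{W^*}$, the coefficient of $v_j^Tx$ in (2) lies in $[0,1]$, and the three coefficients agree outside $\Omega_j$. For unit $u,v\in\mathbb R^p$, Cauchy–Schwarz therefore gives

$$
\begin{aligned}
\big|u^T(\mathbb E\,\psi_W\chi^T-G)v\big|
&\le\sum_{j,k}\mathbb E\big[(\mathbb 1_{\Omega_j}+\mathbb 1_{\Omega_k})\,|u_j^Tx|\,|v_k^Tx|\big]\\
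&\le\sum_{j,k}(\delta_j+\delta_k)\|u_j\|\|v_k\|\le\frac{2\sqrt K R}m=\frac{\varepsilon_0\lambda}8.
\end{aligned}
$$

**The fluctuation.** For a unit vector $v$, both $|v^T\psi_W|$ and $|v^T\bar\psi_W|$ are at most $\sum_j|v_j^Tx|$, whose sub-Gaussian norm is at most $C\sum_j\|v_j\|\le C\sqrt K$. Apply Bernstein's inequality with $s=\varepsilon_1\lambda/16$ to $(u^T\psi_W)(v^T\chi)$, for all $u,v$ in a $\frac14$-net and both choices of $\chi$. It gives $\|(\hat{\mathbb E}-\mathbb E)\psi_W\chi^T\|_2\le\varepsilon_1\lambda/8$, except with probability at most

$$
4\cdot81^p\exp(-cn\varepsilon_1^2\lambda^2/K^2)\le\tfrac12q^{-p}.
$$

This proves (6). Almost surely no $w_j^Tx_i$ vanishes, so each $g(x_i;\cdot)$ is linear near $W$ and $\nabla^2\hat f_{\mathcal D}(W)=K^{-2}\hat{\mathbb E}\,\psi_W\psi_W^T$. The Hessian bounds follow from (3) and (6). ∎

### B Proof of Theorem 2

Work in an orthonormal eigenbasis of $A$. Call step $t$ *good* if $\|e_t\|\le R$ and (6) holds for $W^{(t)}$ and $\mathcal D_t$ with $\varepsilon_1=\varepsilon_0$. At a good step,

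$$
\|b_t\|\le\tfrac14\varepsilon_0a\|e_t\|,\qquad\hat{\mathbb E}\,\psi\psi^T\preceq2G.\tag{12}
$$

The batch $\mathcal D_t$ is independent of $W^{(t)}$. By Theorem 1, the probability that $\|e_t\|\le R$ but step $t$ is not good is at most $\frac12q^{-p}$.

**Step 1: a first-order recursion.** We find $z_t\in\mathbb C^p$ and deterministic diagonal matrices $\Lambda$ (complex) and $L$ (real) such that

$$
z_{t+1}=\Lambda z_t+L(b_t+\zeta_t),\qquad\|z_0\|=\|e_0\|,\qquad\|e_t\|\le c_\beta\|z_t\|,\tag{13}
$$

$$
\|\Lambda\|_2\le1-\gamma,\qquad a\|L\|_2\le2\gamma,\qquad\sum_{k\ge0}AL^2|\Lambda|^{2k}\preceq\frac I{1-\beta}.\tag{14}
$$

For GD, take $z_t=e_t$, $\Lambda=I-A$ and $L=I$. The sum in (14) is then $(2I-A)^{-1}\preceq I$.

For AGD, put $\rho=\sqrt\beta=1-\gamma>0.9$. For an eigenvalue $h\in[a,\frac1{28}]$ of $A$,

$$
4\rho^2-(1+\beta-h)^2=\big(h-(1-\rho)^2\big)\big((1+\rho)^2-h\big)\ge\tfrac34h\cdot3.
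$$

So $X^2-(1+\beta-h)X+\beta$ has conjugate roots $\omega=\rho e^{i\theta}$ and $\bar\omega$, with $\sin\theta\ge\frac34\sqrt h$. Evaluating the polynomial at $X=1$ gives $|1-\omega|^2=h$. In the corresponding coordinate set

$$
z_t=\frac{e_t-\bar\omega e_{t-1}}{\sqrt h},\qquad\Lambda=\omega,\qquad L=\frac1{\sqrt h}.
$$

Then (11) becomes the recursion in (13), and $|z_0|=|e_0|$ because $e_{-1}=e_0$. Moreover,

$$
\sqrt h\,|z_t|\ge\big|\operatorname{Im}(e^{i\theta}e_t-\rho e_{t-1})\big|=|e_t|\sin\theta,
$$

so $|e_t|\le\frac43|z_t|$. Finally, (14) follows from $|\omega|=\rho$, $\|L\|_2=a^{-1/2}$ and $AL^2=I$.

**Step 2: the accumulated noise.** Let $\zeta_t'=\zeta_t$ if step $t$ is good, and $\zeta'_t=0$ otherwise. Define

$$
s_t=\sum_{k<t}\Lambda^{t-1-k}L\zeta_k',\qquad\Delta=3\sqrt{\frac{Kp\log q}{(1-\beta)n}}\;|\xi|.
$$

We claim that $\mathbb P(\|s_t\|>\Delta)\le\frac12q^{-p}$, and may assume $|\xi|>0$.

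Let $\mathcal F_k$ be generated by $W^{(0)}$, the batches before $\mathcal D_k$, and the inputs of $\mathcal D_k$. It determines whether step $k$ is good. Given $\mathcal F_k$, the noise variables of $\mathcal D_k$ are independent and centered. Hoeffding's lemma and (12) give, for every $u\in\mathbb R^p$,

$$
\mathbb E\big[e^{u^T\zeta_k'}\mid\mathcal F_k\big]\le\exp\Big(\frac{|\xi|^2\,u^T(2G)u}{2\cdot14^2\,n}\Big)=\exp\Big(\frac{K|\xi|^2}{14n}\,u^TAu\Big).
$$

For a unit vector $v\in\mathbb C^p$, we have $\operatorname{Re}(\bar v^Ts_t)=\sum_{k<t}u_k^T\zeta_k'$ with $u_k=\operatorname{Re}(L\Lambda^{t-1-k}\bar v)$. By (14), $\sum_ku_k^TAu_k\le1/(1-\beta)$. Conditioning successively, for every real $\tau$,

$$
\mathbb E\,e^{\tau\operatorname{Re}(\bar v^Ts_t)}\le e^{\tau^2V},\qquad V=\frac{K|\xi|^2}{14(1-\beta)n}.
$$

Chernoff's bound and a $\frac12$-net of the sphere of $\mathbb C^p=\mathbb R^{2p}$ prove the claim:

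$$
\mathbb P(\|s_t\|>\Delta)\le25^pe^{-\Delta^2/(16V)}\le25^pq^{-7p}\le\tfrac12q^{-p}.
$$

**Step 3: induction.** With probability at least $1-Tq^{-p}$, every step $t<T$ with $\|e_t\|\le R$ is good, and $\|s_t\|\le\Delta$ for all $t\le T$. Work on this event and write $\nu=\nu(\beta)$. Condition (9) gives $\Delta\le R/8$. We show that

$$
\|z_t-s_t\|\le\nu^t\|e_0\|+\Delta\qquad(0\le t\le T).\tag{15}
$$

This is clear at $t=0$. If it holds at $t$, then by (13),

$$
\|e_t\|\le c_\beta\nu^t\|e_0\|+\tfrac83\Delta\le\tfrac23R+\tfrac13R=R.\tag{16}
$$

So if $t<T$, step $t$ is good, and $z_{t+1}-s_{t+1}=\Lambda(z_t-s_t)+Lb_t$. By (12)–(14), $\|Lb_t\|\le\varepsilon_0\gamma\|z_t\|$. Hence

$$
\|z_{t+1}-s_{t+1}\|\le(1-\gamma)\|z_t-s_t\|+\varepsilon_0\gamma\big(\|z_t-s_t\|+\Delta\big)=\nu\|z_t-s_t\|+\varepsilon_0\gamma\Delta.
$$

Since $\varepsilon_0<\frac12$, we have $\nu+\varepsilon_0\gamma\le1$, and (15) follows at $t+1$.

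The first inequality in (16) is (10). If $T\ge\log(1/\varepsilon)/(1-\nu)$, then $\nu^T\le\varepsilon$. Since $c_\beta\|e_0\|\le R\le\|W^*\|_F$, the last assertion follows. ∎

### C Proof of Lemma 1

Every column of $W^*$ has norm between $\sigma_K$ and $\sigma_1$. So $m\ge\sigma_K$, and the matrix $U$ with columns $u_j=w_j^*/\|w_j^*\|$ has smallest singular value at least $1/\kappa$.

Put $\tau=1/(2\kappa)$ and $B=\tau U(U^TU)^{-1}$. Then $U^TB=\tau I$ and $\|B\|_2\le\frac12$. We can therefore write $x=x'+Bz$, where $z\sim\mathcal N(0,I_K)$ is independent of $x'\sim\mathcal N(0,I-BB^T)$. The covariance of $x'$ lies between $\frac34I$ and $I$. For $v\in\mathbb R^p$,

$$
F:=v^T\psi_{W^*}(x)=\sum_j\mathbb 1\{z_j>-u_j^Tx'/\tau\}\,\big(v_j^Tx'+v_j^TBz\big).
$$

Condition on $x'$. Let $\mathcal H_j$ be the space of square-integrable functions of $z_j$ that are orthogonal to $1$ and $z_j$. These spaces are mutually orthogonal. Every summand of $F$ other than the $j$-th is affine in $z_j$. So the projection of $F$ onto $\mathcal H_j$ has the form

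$$
\mathbb 1\{z_j>-u_j^Tx'/\tau\}\,\ell_1(z_j)-\ell_2(z_j),
$$

with $\ell_1,\ell_2$ affine and $\ell_1(0)=v_j^Tx'$.

Suppose $|u_j^Tx'|\le\tau$. The projection then equals $-\ell_2$ on $\{z_j<-1\}$ and $\ell_1-\ell_2$ on $\{z_j>1\}$. The Gaussian integral of $\ell^2$ over either half-line is a fixed positive definite form in the two coefficients of an affine function $\ell$, so it is at least $c\,\ell(0)^2$. The squared norm of the projection is thus at least

$$
c\,\ell_2(0)^2+c\,\big(\ell_1(0)-\ell_2(0)\big)^2\ge\tfrac c2\,(v_j^Tx')^2.
$$

Bessel's inequality, averaged over $x'$, now gives

$$
v^TGv=\mathbb EF^2\ge c\sum_j\mathbb E\big[(v_j^Tx')^2\,\mathbb 1\{|u_j^Tx'|\le\tau\}\big].
$$

Let $X=u_j^Tx'$, whose variance lies in $[\frac34,1]$. Write $v_j^Tx'=\alpha X+Y$ with $Y$ centered and independent of $X$. Since $\tau\le\frac12$, the $j$-th expectation equals

$$
\alpha^2\,\mathbb E\big[X^2\mathbb 1\{|X|\le\tau\}\big]+\mathbb EY^2\cdot\mathbb P(|X|\le\tau)\ \ge\ c\tau^3(\alpha^2+\mathbb EY^2)\ \ge\ \tfrac34c\,\tau^3\|v_j\|^2.
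$$

Summing over $j$ gives $\lambda\ge c\kappa^{-3}$. ∎
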